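\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The $M/G/c$ queue with arbitrary service times:\\
the least mean busy period and the accuracy of Erlang's delay formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-come first-served $M/G/c$ queue with arrival rate $\lambda$ and offered load $a<c$ when only the mean of the service distribution is known. The infimum of the mean busy period over all service distributions is found for every $c$ and $a$. It is $(e^a-1)/\lambda$ if $a\le c-1$, and $(e^{c-1}/(c-a)-1)/\lambda$ otherwise. The stationary delay probability is shown to lie always within a factor $e$ of Erlang's formula, and the upper factor cannot be reduced below $2$. The exact worst case of the delay probability is obtained when $c=2$ or $a\le1$. If $a\to\infty$ and $c-a\ge\sqrt{a\log a}$, the mean busy period is asymptotic to $e^a/\lambda$ uniformly in the service distribution. The results are applied to the queue with single-customer resurrection at idle time and to its first effective catastrophe time.

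\medskip\noindent
AMS Subject Classification: Primary 60K25; Secondary 60E15, 60G51, 90B22.
\end{abstract}

\section{Introduction}

Multi-server queues with exponential service times can often be solved exactly. Li and Zhang \cite{LZ} did this for the $M^X/M/c$ queue with control at idle time and catastrophes, extending work of Chen and Renshaw \cite{CR} and of Di Crescenzo \textit{et al} \cite{DGNR}. Among other things they found the equilibrium distribution, the mean busy period and the mean time to the first effective catastrophe. Their formulas rest on the probabilities of the $c$ states in which some server is free. For the busy period of the $M/M/c$ queue, see also Zuk and Kirszenblat \cite{ZK}.

When $c=1$ or $c=\infty$ and customers arrive singly, the mean busy period and the delay probability depend on the service distribution only through its mean. For other $c$ this is false, and no general formula is available. The exponential formulas are used nevertheless. In particular, Erlang's delay formula is the standard approximation for the $M/G/c$ queue; see Tijms \textit{et al} \cite{THF}. We ask how wrong these formulas can be when the service distribution is arbitrary.

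Inequalities for many-server queues have a long history, for example Brumelle \cite{Br} and Sobel \cite{So}. For the delay probability, the closest results known to us are those of Goldberg \cite{Go}, which are asymptotic in the regime of Halfin and Whitt \cite{HW}, and those of Goldberg and Li \cite{GL}. Their constants depend on moments of order greater than two. For the mean waiting time, Gupta \textit{et al} \cite{GHDZ} showed that even two moments leave a wide range of values. For the probability $\pi_0$ of an empty system, which determines the mean busy period, the standard comparisons give
\begin{equation}\label{old}
(1-a/c)^c\le\pi_0\le\min\{e^{-a},\,1-a/c\},
\end{equation}
where $a$ is the offered load. The left side comes from random routing (see Foss and Chernova \cite{FC}). The right side comes from infinitely many servers and from one server of speed $c$.

We work with the following model.

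\begin{definition}\label{model}
In the $M^X/G/c$ queue, batches arrive in a Poisson process of rate $\lambda>0$. Their sizes are independent copies of a positive integer variable $X$ with finite mean. Service times are independent of the arrivals and of each other, and have law $G$ on $(0,\infty)$ with finite mean $m$. There are $c$ servers of unit speed, and service is first-come first-served (FCFS). The offered load is $a=\lambda mE(X)$. If $X\equiv1$, the model is the $M/G/c$ queue.
\end{definition}

Let $N(t)$ be the number of customers at time $t$ when the system starts empty. Let $N^\infty(t)$ be the corresponding number when the same customers meet infinitely many servers. The recursion of Kiefer and Wolfowitz \cite{KW} is monotone in the service times, which gives the following property.
\begin{itemize}
\item[(M)] Deleting customers does not postpone the start of service of any remaining customer.
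\end{itemize}
We may therefore realize $N(t)$ and $N^\infty(t)$ as the numbers present at time $0$ when only the arrivals in $(-t,0]$ are admitted. They then increase, as $t\to\infty$, to limits $N$ and $N^\infty$. If $a<c$, then $N$ is finite and has the equilibrium distribution \cite{As,BB}. A busy period runs from an arrival to the empty system until the system is next empty. We denote its mean by $B$, and put
\begin{equation}\label{renewal}
\pi_0=P(N=0)=\frac1{1+\lambda B},\qquad D=P(N\ge c).
\end{equation}
For single arrivals $D$ is the probability that a customer waits, and $N^\infty$ has the law of $\Pi(a)$, where $\Pi$ is a Poisson process of unit rate.

Our main result concerns the $M/G/c$ queue. For fixed $c$, $\lambda$ and $m$ with $a<c$, the supremum of $\pi_0$ over all $G$ is
\begin{equation}\label{U}
U_c(a)=\begin{cases}e^{-a},&\mbox{if $a\le c-1$},\\ (c-a)e^{1-c},&\mbox{if $c-1\le a<c$}.\end{cases}
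\end{equation}
The case $c=1$ is the classical formula $\pi_0=1-a$. The substance of the upper bound is the second line of \eqref{U}, where the two constraints on the right of \eqref{old} act together. It is not their product, which is too small by a factor tending to $ec$ as $a\uparrow c$. The proof treats the arrivals of the longest jobs as catastrophes.

The paper is arranged as follows. Section 2 compares the queue with the infinite-server queue. It shows by elementary arguments that, for single arrivals, $D$ is within a factor $e$ of Erlang's formula, and it bounds the transient distribution. Section 3 proves $\pi_0\le U_c(a)$ under every service discipline. Section 4 constructs service distributions which approach this bound under FCFS. They also give the worst case of $D$ when $c=2$ or $a\le1$. For the remaining $c$ and $a$ we determine that worst case only within bounds. Resurrection and catastrophes are treated in Section 5.

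\section{The $M^X/G/c$ queue and the infinite-server queue}

Throughout this section $a<c$. Put
\begin{equation}\label{eta}
\eta=E(N^\infty-c+1)^+.
\end{equation}

\begin{lemma}\label{basic}
For every real $x\le c$,
\begin{equation}\label{cx}
E(N\wedge c-x)^+\le E(N^\infty-x)^+.
\end{equation}
Moreover, $N\ge N^\infty$ and $P(N\ne N^\infty)\le\eta$.
\end{lemma}

\begin{proof}
No customer leaves earlier than it would with infinitely many servers, so $N\ge N^\infty$. Nor has any customer received more service by a given time. For the two queues run forward from the empty state, this gives
\[
\int_0^t(N(v)\wedge c)\,dv\le\int_0^tN^\infty(v)\,dv .
\]
Taking expectations, dividing by $t$ and letting $t\to\infty$, we get
\begin{equation}\label{little}
E(N\wedge c)\le E(N^\infty)=a.
\end{equation}
Subtracting $E(N\wedge x)\ge E(N^\infty\wedge x)$ proves \eqref{cx}.

The variable $N\wedge c-N^\infty\wedge c$ is nonnegative, and is at least $1$ on $\{N^\infty<c,\ N\ne N^\infty\}$. By \eqref{little} its mean is at most $E(N^\infty-c)^+$. Hence
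\[
P(N\ne N^\infty)\le P(N^\infty\ge c)+E(N^\infty-c)^+=\eta. \qedhere
\]
\end{proof}

\begin{theorem}\label{sandwich}
For the $M^X/G/c$ queue with $a<c$,
\begin{equation}\label{HL}
P(N^\infty\ge c)\le D\le\inf_{x<c}\frac{E(N^\infty-x)^+}{c-x}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from $N\ge N^\infty$. The second follows from \eqref{cx}, whose left side is at least $(c-x)D$.
\end{proof}

The infimum in \eqref{HL} is the Hardy--Littlewood bound familiar from martingale theory; see Blackwell and Dubins \cite{BD}. For single arrivals neither side of \eqref{HL} depends on $G$, and the two sides differ by a bounded factor. Let
\[
C(c,a)=\frac{a^c}{c!\,(1-a/c)}\bigg[\sum_{k=0}^{c-1}\frac{a^k}{k!}+\frac{a^c}{c!\,(1-a/c)}\bigg]^{-1}
\]
be Erlang's delay formula, that is, the value of $D$ for the $M/M/c$ queue.

\begin{theorem}\label{erlang}
For every $M/G/c$ queue with $a<c$,
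\begin{equation}\label{factor}
P(\Pi(a)\ge c)\le D<e\,P(\Pi(a)\ge c).
\end{equation}
Consequently $e^{-1}C(c,a)<D<e\,C(c,a)$.
\end{theorem}

\begin{proof}
Put $T_k=P(\Pi(a)\ge k)$ for $k\in\mathbb Z$. The Poisson law has increasing hazard rate, so $T_{k+1}/T_k$ is nonincreasing on $\mathbb Z$. With $r=T_{c+1}/T_c\in(0,1)$, it follows that $T_k\le T_cr^{k-c}$ for every integer $k$.

Choose an integer $j\ge1$ with $(j-1)/j\le r\le j/(j+1)$, and take $x=c-j$ in \eqref{HL}. Then
\[
D\le\frac1j\sum_{k\ge c-j+1}T_k\le\frac{T_c}{j(1-r)r^{j-1}}.
\]
The last denominator decreases in $r$ on $[(j-1)/j,1]$, so it is at least $(j/(j+1))^j>e^{-1}$. This proves \eqref{factor}. Applying \eqref{factor} both to $G$ and to the exponential law gives the final assertion.
\end{proof}

The second part of Lemma \ref{basic} controls absolute errors. The empty state may have exponentially small probability, so for the busy period we need relative errors. These come from Harris's inequality \cite[Theorem 20.4]{LP}: two events of a Poisson process which are both preserved by deleting points are nonnegatively correlated.

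\begin{theorem}\label{transient}
For the $M^X/G/c$ queue with $a<c$, and for all $t\ge0$ and $k\ge0$,
\begin{equation}\label{trans}
(1-\eta)P(N^\infty(t)\le k)\le P(N(t)\le k)\le P(N^\infty(t)\le k).
\end{equation}
The same inequalities hold for $N$ and $N^\infty$.
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Use the arrivals in $(-t,0]$, regarded as a Poisson process of batches marked with their service times. Suppose that customer $i$ arrives at time $\alpha_i$, starts service at time $\alpha_i'$ and has service time $S_i$. Then
\[
N(t)-N^\infty(t)=\#\{i:\ \alpha_i+S_i\le0<\alpha_i'+S_i\}.
\]
By (M), this number cannot increase when batches are deleted. In particular it is at most $N-N^\infty$, so it vanishes with probability at least $1-\eta$. The events $\{N(t)=N^\infty(t)\}$ and $\{N^\infty(t)\le k\}$ are both preserved by deletion, and their intersection is contained in $\{N(t)\le k\}$. Harris's inequality gives \eqref{trans}. Letting $t\to\infty$ gives the stationary version.
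\end{proof}

\begin{corollary}\label{uniform}
For the $M/G/c$ queue, if $a\to\infty$ and $c-a\ge\sqrt{a\log a}$, then
\[
\lambda B=e^a\big(1+O(1/\log a)\big)
\]
uniformly in $c$ and $G$.
\end{corollary}

\begin{proof}
By Theorem \ref{transient}, $(1-\eta)e^{-a}\le\pi_0\le e^{-a}$. Since $\eta$ decreases in $c$, it is enough to estimate it at $c=\lceil a+\sqrt{a\log a}\,\rceil$. Comparison with a geometric series gives
\[
\eta\le P(\Pi(a)=c)\Big(1-\frac a{c+1}\Big)^{-2}.
\]
The first factor is $O(1/a)$ by Stirling's formula, and the second is $O(a/\log a)$. Now use \eqref{renewal}.
\end{proof}

\section{The busy period of the $M/G/c$ queue}

Look back in time from an instant at which the system is empty. Every job must have arrived at least its own service time ago. Also, the work which arrived in the last $t$ time units is at most $ct$, for every $t$. We bound the probability that both conditions hold.

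In the next three lemmas $c\ge1$ is a real number. Let $\Lambda$ be a finite measure on $(0,\infty)$ with load $a=\int x\,\Lambda(dx)<c$. Under $P_\Lambda$, let $\{(t_i,x_i)\}$ be a Poisson process on $(0,\infty)^2$ with intensity $dt\,\Lambda(dx)$. Define
\begin{equation}\label{event}
Z(t)=ct-\sum_{t_i\le t}x_i,\qquad
\mathcal E=\{Z(t)\ge0\mbox{ for all }t\ge0\}\cap\{x_i\le t_i\mbox{ for all }i\}.
\end{equation}
The number of points with $x_i>t_i$ is Poisson with mean $a$, so
\begin{equation}\label{trivial}
P_\Lambda(\mathcal E)\le e^{-a}.
\end{equation}
Write $\bar\Lambda(y)=\Lambda((y,\infty))$ and
\[
\psi_\Lambda(z)=cz-\int(1-e^{-zx})\,\Lambda(dx),\qquad
W_\Lambda=\sum_{n=0}^\infty c^{-n-1}\,1*\bar\Lambda^{*n},
\]
where $*$ is convolution on $[0,\infty)$. The function $W_\Lambda$ is continuous and has Laplace transform $1/\psi_\Lambda$. The Pollaczek--Khinchine formula \cite{As} states that
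\begin{equation}\label{PK}
P_\Lambda(y+Z(t)\ge0\mbox{ for all }t\ge0)=(c-a)W_\Lambda(y),\qquad y\ge0.
\end{equation}

Fix $\sigma\in(0,\infty)$ and a decomposition $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ is carried by $(0,\sigma]$ and $\Lambda_2$ by $[\sigma,\infty)$. Let $q$ be the total mass of $\Lambda_2$. The derivative of $\psi_{\Lambda_1}$ lies in $[c-a,c]$, so there is a unique $\theta\ge0$ with
\begin{equation}\label{root}
\psi_{\Lambda_1}(\theta)=q.
\end{equation}
Put $\tilde\Lambda(dx)=e^{-\theta x}\Lambda_1(dx)$, and let $\tilde a$ be the load of $\tilde\Lambda$.

\begin{lemma}\label{scale}
For all $y\ge0$, $W_\Lambda(y)\le e^{\theta y}W_{\tilde\Lambda}(y)$.
\end{lemma}

\begin{proof}
Let $V=\sum_{n\ge0}c^{-n-1}\,1*(\bar\Lambda_1+q)^{*n}$. The kernel is bounded, so $V$ is continuous and grows at most exponentially. Since $\bar\Lambda\le\bar\Lambda_1+q$, we have $W_\Lambda\le V$. For large $z$, the Laplace transform of $V$ is
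\[
\frac1{\psi_{\Lambda_1}(z)-q}=\frac1{\psi_{\Lambda_1}(z)-\psi_{\Lambda_1}(\theta)}=\frac1{\psi_{\tilde\Lambda}(z-\theta)}.
\]
Hence $V(y)=e^{\theta y}W_{\tilde\Lambda}(y)$.
\end{proof}

The next lemma is the main step. It lowers the load without lowering the probability of $\mathcal E$ per unit of spare capacity.

\begin{lemma}\label{reduce}
With the above notation,
\begin{equation}\label{red}
\frac{P_\Lambda(\mathcal E)}{c-a}\le\frac{P_{\tilde\Lambda}(\mathcal E)}{c-\tilde a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the event that $Z\ge0$ on $[0,\sigma]$ and that $x_i\le t_i$ whenever $t_i\le\sigma$. Drop the condition $x_i\le t_i$ for $t_i>\sigma$, and apply \eqref{PK} at time $\sigma$. This gives
\[
\frac{P_\Lambda(\mathcal E)}{c-a}\le E_\Lambda[W_\Lambda(Z(\sigma));\mathcal A].
\]
Regard the points as the superposition of independent processes with intensities $dt\,\Lambda_1(dx)$ and $dt\,\Lambda_2(dx)$. A point of the second process has $x_i\ge\sigma$, so on $\mathcal A$ there is no such point before time $\sigma$. By this observation and Lemma \ref{scale},
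\begin{align*}
E_\Lambda[W_\Lambda(Z(\sigma));\mathcal A]
&=e^{-q\sigma}E_{\Lambda_1}[W_\Lambda(Z(\sigma));\mathcal A]\\
&\le E_{\Lambda_1}\big[e^{\theta Z(\sigma)-q\sigma}W_{\tilde\Lambda}(Z(\sigma));\mathcal A\big].
\end{align*}
For the points with $t_i\le\sigma$, the density of $P_{\tilde\Lambda}$ with respect to $P_{\Lambda_1}$ is
\[
\exp\Big(-\theta\sum_{t_i\le\sigma}x_i+\sigma\int(1-e^{-\theta x})\,\Lambda_1(dx)\Big)=e^{\theta Z(\sigma)-q\sigma},
\]
by \eqref{root}. The last expectation is therefore $E_{\tilde\Lambda}[W_{\tilde\Lambda}(Z(\sigma));\mathcal A]$. Under $P_{\tilde\Lambda}$ every $x_i$ is at most $\sigma$, so the condition $x_i\le t_i$ is automatic after time $\sigma$. By \eqref{PK}, this expectation equals $P_{\tilde\Lambda}(\mathcal E)/(c-\tilde a)$.
\end{proof}

\begin{lemma}\label{levy}
If $c\ge1$ is real and $a<c$, then $P_\Lambda(\mathcal E)\le U_c(a)$, where $U_c$ is given by \eqref{U}.
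\end{lemma}

\begin{proof}
For $a\le c-1$ this is \eqref{trivial}. For $c=1$ it follows from \eqref{PK} with $y=0$. Suppose then that $0<c-1<a$.

Let $\lambda$ be the mass of $\Lambda$. Write $\Lambda$ as the image of Lebesgue measure under a nondecreasing map $\xi:(0,\lambda)\to(0,\infty)$. For $q\in[0,\lambda]$, let $\Lambda_1$ be the image of Lebesgue measure on $(0,\lambda-q)$, and let $\theta(q)$ solve \eqref{root}. The function $\psi_{\Lambda_1}(z)$ is jointly continuous in $(q,z)$ and has slope at least $c-a$ in $z$, so $\theta(q)$ is continuous. Hence so is
\[
\tilde a(q)=\int_0^{\lambda-q}\xi(v)e^{-\theta(q)\xi(v)}\,dv.
\]
Since $\tilde a(0)=a$ and $\tilde a(\lambda)=0$, there is $q\in(0,\lambda)$ with $\tilde a(q)=c-1$. For this $q$ the decomposition is admissible with $\sigma=\xi(\lambda-q)$. Now \eqref{red} and \eqref{trivial} give
\[
P_\Lambda(\mathcal E)\le(c-a)P_{\tilde\Lambda}(\mathcal E)\le(c-a)e^{1-c}. \qedhere
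\]
\end{proof}

\begin{theorem}\label{upper}
For every $M/G/c$ queue with $a<c$,
\begin{equation}\label{Bstar}
\pi_0\le U_c(a),\qquad B\ge B^*:=\frac1\lambda\Big(\frac1{U_c(a)}-1\Big).
\end{equation}
More generally, consider the $M^X/G/c$ queue with $a<c$ and $X\le k$, where $1\le k\le c$. Replace FCFS by any discipline, preemptive or not, under which a customer occupies at most one server at a time. Then
\begin{equation}\label{batch}
\limsup_{t\to\infty}P(N(t)=0)\le U_{c/k}(a/k).
\end{equation}
\end{theorem}

\begin{proof}
For each batch which arrived in $(0,t]$, let $t_i$ be the time elapsed since its arrival, and let $x_i$ be its total work divided by $k$. These pairs form a Poisson process on $(0,t)\times(0,\infty)$ with intensity $dv\,\Lambda(dx)$, where $\Lambda$ has load $a/k$.

Suppose that $N(t)=0$. A batch is served at rate at most $k$, so $x_i\le t_i$. The whole system works at rate at most $c$, so $\sum_{t_i\le v}x_i\le cv/k$ for all $v\le t$. As $t\to\infty$, the probability of these conditions decreases to $P_\Lambda(\mathcal E)$, with $c/k$ in place of $c$. Lemma \ref{levy} gives \eqref{batch}. The case $k=1$, together with \eqref{renewal}, gives \eqref{Bstar}.
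\end{proof}

\begin{remark}
The identity $V(y)=e^{\theta y}W_{\tilde\Lambda}(y)$ and the change of measure are standard facts about scale functions and the Esscher transform; see Kyprianou \cite[Chapter 8]{Ky}. Passing from $W_\Lambda$ to $V$ amounts to replacing the long jobs by catastrophes of rate $q$. When the work consists of batches of exponential services of rate $b_0$, the substitution $u=b_0/(b_0+\theta)$ turns $\psi(\theta)=q$ into the equation $B_c(u)=qu$ of \cite{LZ}.
\end{remark}

\section{The $M/G/c$ queue with separated service scales}

The proof of Theorem \ref{upper} ignores the order of service, so it is not evident that FCFS can come close to the bound. We show that it does when the load is spread over many service times of very different sizes. Laws with two widely separated scales were used for the mean waiting time in \cite{GHDZ}. The role of long jobs which block servers is also familiar from heavy-tailed queues \cite{FK}. Here the number of scales tends to infinity.

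We first describe the limit. For integers $n\ge0$ and $j\ge1$, define continuous functions $Y_{n,j}$ on $[0,\infty)$ by $Y_{0,j}\equiv0$ and, for $n\ge1$,
\begin{equation}\label{ode}
\begin{cases}
Y_{n,j}(0)=\mathbf 1_{\{j\le n\}},\\
Y_{n,j}'(v)=Y_{n-1,j}(v)-Y_{n,j}(v),&0<v<n-1,\\
Y_{n,j}(v)=(n-v)^+\,Y_{n,j}(n-1),&v\ge n-1.
\end{cases}
\end{equation}
By induction on $n$, these functions take values in $[0,1]$, are Lipschitz with constant $1$, and vanish for $j>n$. They also satisfy
\begin{equation}\label{Yfacts}
\sum_{j\ge1}Y_{n,j}(v)=(n-v)^+,\qquad Y_{n,n}(v)=U_n(v)\quad(v<n).
\end{equation}

As in Section 3, we describe the input by the measure $\Lambda=\lambda G$, and we allow $\Lambda=0$. Let $N_n(t)$ be the number in the FCFS queue with $n$ servers, started empty. By (M), the limits
\[
u_{n,j}(\Lambda)=\lim_{t\to\infty}P(n-N_n(t)\ge j),\qquad j\ge1,
\]
exist at every load. Let $A(t)$ be the work which arrives in $(0,t]$.

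\begin{lemma}\label{overload}
If $\Lambda$ is carried by $(0,b]$ for some $b<\infty$ and has load at least $n$, then $u_{n,j}(\Lambda)=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $J(t)=\int_0^t(n-N_n(v))^+dv$. It equals $nt-A(t)$ plus the work present at time $t$. It increases only when a server is free, and then the work present is at most $nb$. Thus
\[
J(t)\le nb+\sup_{v\le t}(nv-A(v)).
\]
The strong law of large numbers gives $J(t)/t\to0$ almost surely. Since $J(t)\le nt$, we also have $E(J(t))/t\to0$, and the assertion follows.
\end{proof}

For $v\ge0$ and $\varepsilon>0$, define an operator on arrays $u=(u_{n,j})$ as follows, with $s=n-v$:
\[
(\mathcal T_{v,\varepsilon}u)_{n,j}=
\begin{cases}
e^{-\varepsilon}u_{n,j}+(1-e^{-\varepsilon})u_{n-1,j},&\mbox{if $s>1$},\\
e^{-\varepsilon/s}u_{n,j},&\mbox{if $0<s\le1$},\\
0,&\mbox{if $s\le0$}.
\end{cases}
\]
It bounds the effect of adding very long jobs with total load $\varepsilon$.

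\begin{lemma}\label{step}
Let $\Lambda$ be carried by $(0,b]$, $b<\infty$, and have load $v$. Put $\Lambda^L=\Lambda+(\varepsilon/L)\delta_L$. Then
\[
\limsup_{L\to\infty}u_{n,j}(\Lambda^L)\le(\mathcal T_{v,\varepsilon}u(\Lambda))_{n,j}.
\]
\end{lemma}

\begin{proof}
Let $s=n-v$. By Lemma \ref{overload} we may assume $s>0$. Admit the arrivals in $(-t,0]$, and let $I$ be the decreasing limit, as $t\to\infty$, of the number of free servers at time $0$. Then $u_{n,j}(\Lambda^L)=P(I\ge j)$.

Call the added jobs long, and let $-RL$ be the arrival time of the last long job. The variable $R$ is exponential with rate $\varepsilon$ and is independent of the short jobs. By (M), deleting jobs can only increase $I$. Deleting all long jobs gives, for every $r$,
\begin{equation}\label{c1}
P(I\ge j\mid R=r)\le u_{n,j}(\Lambda).
\end{equation}

Next delete instead all jobs which arrived before time $-rL$. The long job then starts service on arrival. If $r<1$, it holds a server up to time $0$, and the short jobs form a queue with $n-1$ servers which starts empty and runs for time $rL$. Hence
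\begin{equation}\label{c2}
\limsup_{L\to\infty}P(I\ge j\mid R=r)\le u_{n-1,j}(\Lambda),\qquad0<r<1.
\end{equation}
If $s\le1$, the right side is zero by Lemma \ref{overload}.

Finally let $s<1$ and $1<r<1/s$. In the same reduced system the long job has left by time $0$. If a server is free at that time, the work present is at most $nb$. But the work present is at least $L-nrL$ plus the short work which arrived in $(-rL,0]$. Divided by $L$, this lower bound converges in probability to $1-sr>0$. Therefore
\begin{equation}\label{c3}
\lim_{L\to\infty}P(I\ge j\mid R=r)=0,\qquad1<r<1/s.
\end{equation}

If $s>1$, use \eqref{c2} for $r<1$ and \eqref{c1} for $r>1$. If $s\le1$, use \eqref{c2} and \eqref{c3} for $r<1/s$, and \eqref{c1} for $r>1/s$. Integration over $r$ and the reverse Fatou lemma finish the proof.
\end{proof}

\begin{theorem}\label{limit}
Fix $c$, $\lambda$ and $m$ with $a=\lambda m<c$. There are finitely supported laws $G_K$ of mean $m$ such that, in the $M/G_K/c$ queue,
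\[
\lim_{K\to\infty}P(N\le c-j)=Y_{c,j}(a),\qquad j=1,\dots,c.
\]
\end{theorem}

\begin{proof}
Let $v\ge0$ and $0<\varepsilon<1$, and put $d(v)=\lfloor v\rfloor+1-v\in(0,1]$. We first check that
\begin{equation}\label{euler}
(\mathcal T_{v,\varepsilon}Y(v))_{n,j}\le Y_{n,j}(v+\varepsilon)+\frac{2\varepsilon^2}{d(v)\vee\varepsilon}.
\end{equation}
Write $s=n-v$. The case $s\le0$ is trivial.

If $0<s\le1$, then $s=d(v)$. By \eqref{ode}, the left side of \eqref{euler} exceeds $Y_{n,j}(v+\varepsilon)$ by at most $se^{-\varepsilon/s}-(s-\varepsilon)^+$. This is at most $\varepsilon^2/(2s)$ when $s\ge\varepsilon$, and at most $\varepsilon$ otherwise.

If $s>1$ and $d(v)\ge\varepsilon$, then $v+\varepsilon\le n-1$. Solving the differential equation and using the Lipschitz bound, we get
\[
Y_{n,j}(v+\varepsilon)=e^{-\varepsilon}Y_{n,j}(v)+\int_0^\varepsilon e^{w-\varepsilon}Y_{n-1,j}(v+w)\,dw
\ge(\mathcal T_{v,\varepsilon}Y(v))_{n,j}-\varepsilon^2.
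\]
If $s>1$ and $d(v)<\varepsilon$, then $Y_{n,j}(v+\varepsilon)$ and $(\mathcal T_{v,\varepsilon}Y(v))_{n,j}$ are both within $\varepsilon$ of $Y_{n,j}(v)$. This proves \eqref{euler}.

Now take an integer $K>a$ and put $\varepsilon=a/K$. Start from $\Lambda^{(0)}=0$, so that $u(\Lambda^{(0)})=Y(0)$. For $0\le k<K$ set $\Lambda^{(k+1)}=\Lambda^{(k)}+(\varepsilon/L_k)\delta_{L_k}$. By Lemma \ref{step}, we can choose $L_k$ so large that
\[
u_{n,j}(\Lambda^{(k+1)})\le(\mathcal T_{k\varepsilon,\varepsilon}u(\Lambda^{(k)}))_{n,j}+\varepsilon^2\qquad(n,j\le c).
\]
The coefficients of $\mathcal T_{v,\varepsilon}$ are nonnegative, with sum at most one in each row. Induction on $k$ and \eqref{euler} therefore give
\begin{equation}\label{error}
u_{c,j}(\Lambda^{(K)})\le Y_{c,j}(a)+\sum_{k=0}^{K-1}\frac{3\varepsilon^2}{d(k\varepsilon)\vee\varepsilon}.
\end{equation}
As $k\varepsilon$ runs through an interval $[i,i+1)$, the numbers $d(k\varepsilon)$ are spaced $\varepsilon$ apart. The sum in \eqref{error} is thus at most $3(a+1)\varepsilon(2+\log(1/\varepsilon))$, which tends to zero.

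The measure $\Lambda^{(K)}$ has load $a$. By \eqref{little} and \eqref{Yfacts},
\[
\sum_{j=1}^cu_{c,j}(\Lambda^{(K)})\ge c-a=\sum_{j=1}^cY_{c,j}(a).
\]
Together with \eqref{error}, this forces $u_{c,j}(\Lambda^{(K)})\to Y_{c,j}(a)$ for each $j$. Finally, a change of time unit makes the arrival rate equal to $\lambda$ without changing the load or the law of $N$. The resulting service law $G_K$ has mean $m$.
\end{proof}

We can now solve the extremal problem.

\begin{theorem}\label{main}
Fix $c$, $\lambda$ and $m$ with $a=\lambda m<c$, and let $G$ range over all laws on $(0,\infty)$ with mean $m$. For the $M/G/c$ queue the following hold.

\emph{(i)} $\sup_G\pi_0=U_c(a)$, and
\[
\inf_GB=B^*=\begin{cases}\dfrac{e^a-1}\lambda,&\mbox{if $a\le c-1$},\\[3mm]
\dfrac1\lambda\Big(\dfrac{e^{c-1}}{c-a}-1\Big),&\mbox{if $c-1\le a<c$}.\end{cases}
\]

\emph{(ii)} If $a\le1$, then $\sup_GD=E(\Pi(a)-c+1)^+$.

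\emph{(iii)} If $c=2$, then $\sup_GD=a-1+U_2(a)$.

\emph{(iv)} For all $c$ and $a<c$,
\begin{equation}\label{hit}
\sup_GD\ge1-Y_{c,1}(a)\ge P\Big(\max_{0\le v\le a}(\Pi(v)-v)\ge c-a\Big).
\end{equation}
\end{theorem}

\begin{proof}
(i) Combine Theorem \ref{upper}, Theorem \ref{limit} with $j=c$, \eqref{Yfacts} and \eqref{renewal}.

(ii) The upper bound is \eqref{HL} with $x=c-1$. Theorem \ref{limit} with $j=1$ gives $\sup_GD\ge1-Y_{c,1}(a)$. On $[0,1]$ and for $n\ge1$, we have $1-Y_{n,1}(v)=E(\Pi(v)-n+1)^+$. Indeed, both sides equal $v$ for $n=1$. For $n\ge2$ both vanish at $0$ and satisfy $f_n'=f_{n-1}-f_n$.

(iii) By \eqref{little} and (i),
\[
D=E(N\wedge2)-1+\pi_0\le a-1+U_2(a).
\]
By \eqref{Yfacts}, the right side is $1-Y_{2,1}(a)$, so Theorem \ref{limit} shows that it is the supremum.

(iv) The first inequality was noted in (ii). For the second, put
\[
H_n(v)=P(\Pi(w)-w<n-v\mbox{ for all }0\le w\le v).
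\]
Both $H_n(v)$ and $Y_{n,1}(v)$ vanish for $v\ge n$. For $v<n$, conditioning on the first jump of $\Pi$ gives
\[
H_n(v)=e^{-v}+\int_0^ve^{-w}H_{n-1}(v-w)\,dw.
\]
By \eqref{ode}, the functions $Y_{n,1}$ satisfy the same relation for $v\le n-1$. For $n-1<v<n$ they satisfy it with $\le$ in place of equality, because $n-v\le e^{n-1-v}$. Induction on $n$ gives $Y_{n,1}\le H_n$.
\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define $z_p$ by $1-\Phi(z_p)=p$. For $0<p<1$, let $c_p(a)$ be the least integer $c>a$ such that $D\le p$ in every $M/G/c$ queue with load $a$.

\begin{corollary}\label{staff}
\emph{(i)} The supremum of $D/C(c,a)$ over all $M/G/c$ queues with $a<c$ lies in $[2,e]$.

\emph{(ii)} For every $p\in(0,1)$,
\[
z_{p/2}\le\liminf_{a\to\infty}\frac{c_p(a)-a}{\sqrt a}\le\limsup_{a\to\infty}\frac{c_p(a)-a}{\sqrt a}\le\frac{\varphi(z_p)}p.
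\]
\end{corollary}

\begin{proof}
Let $a\to\infty$ with $(c-a)/\sqrt a\to\kappa>0$. By the functional central limit theorem and the reflection principle, the right side of \eqref{hit} tends to $2(1-\Phi(\kappa))$. By \cite{HW},
\[
C(c,a)\to\big(1+\kappa\Phi(\kappa)/\varphi(\kappa)\big)^{-1}.
\]
The ratio of these two limits tends to $2$ as $\kappa\to\infty$. With Theorem \ref{erlang}, this proves (i).

The right side of \eqref{hit} decreases in $c$, and its limit exceeds $p$ if $\kappa<z_{p/2}$. This gives the lower bound in (ii). For the upper bound let $\kappa>\varphi(z_p)/p$, which implies $\kappa>z_p$. Taking $x=a+z_p\sqrt a$ in \eqref{HL}, we get
\[
\limsup_{a\to\infty}\ \sup_GD\le\frac{\varphi(z_p)-pz_p}{\kappa-z_p}<p. \qedhere
\]
\end{proof}

\begin{remark}
For $p=0.05$, Erlang's formula asks asymptotically for about $1.74\sqrt a$ spare servers. Corollary \ref{staff} shows that this is too few for some service distributions. The number which suffices for all of them lies between about $1.96\sqrt a$ and $2.06\sqrt a$.
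\end{remark}

\begin{remark}
We have not determined whether the first inequality in \eqref{hit} is an equality when $c\ge3$ and $a>1$. Nor have we found $\sup_GB$, apart from its asymptotic value in the range of Corollary \ref{uniform}.
\end{remark}

\section{The $M/G/c$ queue with resurrection and catastrophes}

We return to the setting of \cite{LZ}, with single arrivals and an arbitrary service law. Customers arrive at rate $h>0$ while the system is empty, and at rate $\lambda$ otherwise. Catastrophes occur in an independent Poisson process of rate $\beta\ge0$, and each removes all customers. For $\beta>0$, let $C_0$ be the time of the first catastrophe which finds the system occupied, starting from the empty state. The symbols $B$, $B^*$ and $\eta=E(\Pi(a)-c+1)^+$ refer, as before, to the ordinary $M/G/c$ queue. Put
\[
\omega(\beta)=\int_0^\infty\exp\Big(-\beta t-\lambda\int_0^tG((x,\infty))\,dx\Big)dt,\qquad
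F_\beta(x)=\frac1\beta+\frac\lambda h\cdot\frac x{1-\beta x}.
\]

\begin{theorem}
Suppose that $a=\lambda m<c$.

\emph{(i)} For every $G$ and every $\beta>0$,
\[
F_\beta\big((1-\eta)^+\omega(\beta)\big)\le E(C_0)\le F_\beta\big(\omega(\beta)\big).
\]

\emph{(ii)} With $G$ ranging over the laws of mean $m$,
\[
\sup_G\ \lim_{\beta\downarrow0}\beta E(C_0)=1+\frac1{hB^*}.
\]

\emph{(iii)} If $\beta=0$ and $h>\lambda$, the supremum over the same laws of the long-run mean number of busy servers is
\[
a+\frac{(h-\lambda)m}{1+hB^*}.
\]
\end{theorem}

\begin{proof}
Let $g(\beta)$ be the Laplace--Stieltjes transform of the ordinary busy period. An idle period has mean $1/h$. The following busy period, stopped at the first catastrophe, has mean $(1-g(\beta))/\beta$, and it ends without a catastrophe with probability $g(\beta)$. Summing over cycles gives
\begin{equation}\label{EC}
E(C_0)=\frac1\beta+\frac1{h(1-g(\beta))}.
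\end{equation}

For the ordinary queue, the renewal equation gives
\[
\hat p(\beta):=\int_0^\infty e^{-\beta t}P(N(t)=0)\,dt=\frac1{\beta+\lambda(1-g(\beta))}.
\]
Hence $E(C_0)=F_\beta(\hat p(\beta))$. The Laplace transform of $P(N^\infty(t)=0)$ is $\omega(\beta)<1/\beta$, and $F_\beta$ increases on $[0,1/\beta)$. So (i) follows from Theorem \ref{transient} with $k=0$.

By \eqref{EC}, $\beta E(C_0)\to1+1/(hB)$ as $\beta\downarrow0$. Theorem \ref{main}(i) gives (ii).

If $\beta=0$, the system is empty for a fraction $1/(1+hB)$ of the time. Customers thus arrive at the long-run rate $\lambda+(h-\lambda)/(1+hB)$. The cycles have finite mean, so the mean number of busy servers is $m$ times this rate. Theorem \ref{main}(i) gives (iii).
\end{proof}

\begin{remark}
Formula \eqref{EC} is the analogue for general service times of the expressions for the mean first effective catastrophe time in \cite{DGNR,LZ}. Part (iii) measures how much utilization can be gained by feeding single customers to an empty system. Whatever $h$ and $G$ are, the gain is less than $m/B^*=aU_c(a)/(1-U_c(a))$ busy servers, and this constant is the best possible.
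\end{remark}

\begin{thebibliography}{99}

\bibitem{As} Asmussen, S. (2003). \textit{Applied Probability and Queues}, 2nd edn. Springer, New York.

\bibitem{BB} Baccelli, F. and Br\'emaud, P. (2003). \textit{Elements of Queueing Theory}, 2nd edn. Springer, Berlin.

\bibitem{BD} Blackwell, D. and Dubins, L. E. (1963). A converse to the dominated convergence theorem. \textit{Illinois J. Math.} \textbf{7}, 508--514.

\bibitem{Br} Brumelle, S. L. (1971). Some inequalities for parallel-server queues. \textit{Operat. Res.} \textbf{19}, 402--413.

\bibitem{CR} Chen, A. and Renshaw, E. (2004). Markovian bulk-arriving queues with state-dependent control at idle time. \textit{Adv. Appl. Prob.} \textbf{36}, 499--524.

\bibitem{DGNR} Di Crescenzo, A., Giorno, V., Nobile, A. G. and Ricciardi, L. M. (2008). A note on birth--death processes with catastrophes. \textit{Statist. Prob. Lett.} \textbf{78}, 2248--2257.

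\bibitem{FC} Foss, S. G. and Chernova, N. I. (2001). On optimality of the FCFS discipline in multiserver queueing systems and networks. \textit{Siberian Math. J.} \textbf{42}, 372--385.

\bibitem{FK} Foss, S. and Korshunov, D. (2012). On large delays in multi-server queues with heavy tails. \textit{Math. Operat. Res.} \textbf{37}, 201--218.

\bibitem{Go} Goldberg, D. A. On the steady-state probability of delay and large negative deviations for the $GI/GI/n$ queue in the Halfin--Whitt regime. arXiv:1307.0241.

\bibitem{GL} Goldberg, D. A. and Li, Y. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.

\bibitem{GHDZ} Gupta, V., Harchol-Balter, M., Dai, J. G. and Zwart, B. (2010). On the inapproximability of $M/G/K$: why two moments of job size distribution are not enough. \textit{Queueing Systems} \textbf{64}, 5--48.

\bibitem{HW} Halfin, S. and Whitt, W. (1981). Heavy-traffic limits for queues with many exponential servers. \textit{Operat. Res.} \textbf{29}, 567--588.

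\bibitem{KW} Kiefer, J. and Wolfowitz, J. (1955). On the theory of queues with many servers. \textit{Trans. Amer. Math. Soc.} \textbf{78}, 1--18.

\bibitem{Ky} Kyprianou, A. E. (2014). \textit{Fluctuations of L\'evy Processes with Applications}, 2nd edn. Springer, Heidelberg.

\bibitem{LP} Last, G. and Penrose, M. (2018). \textit{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LZ} Li, J. and Zhang, L. (2015). The $M^X/M/c$ queue with state-dependent control at idle time and catastrophes. arXiv:1512.05033.

\bibitem{So} Sobel, M. J. (1980). Simple inequalities for multiserver queues. \textit{Management Sci.} \textbf{26}, 951--956.

\bibitem{THF} Tijms, H. C., van Hoorn, M. H. and Federgruen, A. (1981). Approximations for the steady-state probabilities in the $M/G/c$ queue. \textit{Adv. Appl. Prob.} \textbf{13}, 186--206.

\bibitem{ZK} Zuk, J. and Kirszenblat, D. (2023). Exact results for the distribution of the partial busy period for a multi-server queue. arXiv:2309.01874.

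\end{thebibliography}

\end{document}
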